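# A Converse to the Flat Lower Bound: Finite-Dimensional Convex Surrogates for Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels and predictions are both continuous, a nonconvex target loss need not have a consistent convex surrogate of any finite dimension. Finocchiaro, Frongillo and Waggoner gave a necessary condition, stated in terms of flats inside level sets. We prove a converse for every loss that is analytic in the prediction, on compact domains. After an arbitrarily small shrinking of the class of distributions, four conditions are equivalent: a finite-dimensional consistent convex surrogate exists; the flat bound is finite; the Bayes risk has finite convex elicitation complexity; and ties among optimal predictions have bounded rank. One construction always suffices, and it satisfies a linear regret bound. For rational losses with scalar labels and predictions, its dimension is linear in the rank of ties. With no shrinking, we show that the Cauchy, Geman–McClure and Welsch losses on $[-B,B]$ have exact finite-dimensional convex surrogates. For the Welsch loss the optimal dimension is $\Theta(B^2)$, and for vector labels in a ball it jumps from finite to infinite at radius $\sqrt2$.

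## 1 Introduction

Many learning problems are specified by a nonconvex loss and solved by minimizing a convex one. The convex *surrogate* takes predictions in $\mathbb R^d$, and a *link* maps them back to the original problem. The pair is *consistent* if minimizing the surrogate risk also minimizes the target risk, and the least possible $d$ is the *convex consistency dimension*. With $n$ labels this dimension is at most $n-1$, since one can estimate the whole conditional distribution. With a continuum of labels there is no such fallback, and the first question is whether the dimension is finite.

Finocchiaro, Frongillo and Waggoner (2021), henceforth FFW, gave a general lower bound. If a $d$-dimensional convex surrogate exists, then every distribution lies in a *flat*, cut out by $d$ linear equations, on which a single target prediction stays optimal. Their argument examines first-order optimality at one distribution at a time, so there is no evident reason for the condition to be sufficient. They ask for a characterization of the dimension and for a general way to construct surrogates.

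We answer the finiteness part of this question for analytic target losses, away from the boundary of the class of distributions. The only obstruction is a tie among arbitrarily many linearly independent optimal predictions. Local minima, degenerate optima, redundant parameters, nonconvex constraints and continuous regularizers cause no further obstruction.

**The third quadrant.** FFW sort problems into four quadrants, of which the third consists of target losses with continuous predictions. Their worked bounds concern the other three. We focus on the third, which contains robust regression and maximum likelihood in curved models. The results extend to Bayes risks, which are FFW's main examples in the fourth quadrant. Table 1 lists some consequences.

| Target loss | Labels | Convex consistency dimension |
|---|---|---|
| Cauchy, Geman–McClure, any analytic unimodal $\rho(r-y)$ | $[-B,B]$ | finite |
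| Welsch | $[-B,B]$ | $\Theta(B^2)$ as $B\to\infty$ |
| Welsch | ball of radius $B$ in $\mathbb R^m$, $m\ge2$ | finite if $B<\sqrt2$, infinite if $B>\sqrt2$ |
| Tukey's biweight | $[-B,B]$, $B>1$ | infinite |

*Table 1: In each row, consistency is required for all distributions on the labels.*

**Literature on surrogates and liftings.** Ramaswamy and Agarwal (2016) bound the dimension of a finite loss from above by its affine rank. Their lower bound, the feasible subspace bound, measures the rank of a tie, and Zhang (2026a,b) recently applied it to the F1 and Jaccard losses. For smooth losses of infinite rank, Ciliberto et al. (2016) construct consistent surrogates in an infinite-dimensional Hilbert space. Finocchiaro and Frongillo (2018) construct one-dimensional convex losses for continuous real-valued properties over finitely many labels. For general target statistics, flats can be far from sufficient: Jia (2026) shows that the $n$th central moment is identified by two equations but has identifiable elicitation complexity $n$.

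Our surrogate is a Lipschitz version of the lifted convex envelopes used in global optimization (Lasserre, 2001; Fix and Agarwal, 2014; Bauermeister et al., 2022). Such liftings are exact when the losses lie in the span of the features. Beyond that case, Bauermeister et al. give conditions under which the relaxation gap vanishes in the limit. We characterize when a *finite* lifting is exact for a whole infinite-dimensional class of distributions. Sources of individual proof ideas are credited where they are used.

**Contributions.** Theorem 1 is the characterization. It rests on Theorem 2, which builds a surrogate whose coordinates are the target losses at finitely many landmark labels. Theorem 3 bounds the number of landmarks for rational losses. Sections 5 and 6 establish Table 1.

## 2 Setting

The label space $\mathcal Y$ is a compact metric space, and $\mu$ is a reference distribution on it with full support. The prediction space $\mathcal R\subseteq\mathbb R^m$ is compact, and the target loss $\ell:\mathcal R\times\mathcal Y\to\mathbb R$ is continuous. Conditional label distributions range over a convex set $\mathcal P\subseteq\Delta_{\mathcal Y}$. We write

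$$\underline\ell(p)=\min_r\mathbb E_p\ell(r,Y),\qquad R_\ell(r,p)=\mathbb E_p\ell(r,Y)-\underline\ell(p),\qquad \gamma(p)=\{r:R_\ell(r,p)=0\}$$

for the Bayes risk, the regret and the elicited property. These also make sense for signed measures $p$. The level sets of $\gamma$ are $\gamma_r=\{p\in\mathcal P:r\in\gamma(p)\}$.

Let $\ell_r=\ell(r,\cdot)$. A function on $\mathcal Y$ is *$k$-sparse* if it is a real linear combination of at most $k$ of the $\ell_r$. A *lottery* $\nu$ is a finitely supported distribution on $\mathcal R$. Functions of $r$ extend to lotteries by averaging, as in $\ell_\nu$ and $R_\ell(\nu,p)$.

**Definition 1 (Analytic loss).** The loss $\ell$ is *analytic* if $\ell(r,y)=\Omega(r)+h(r,y)$, where $\Omega:\mathcal R\to\mathbb R$ is continuous, and $h$ is continuous on $U\times\mathcal Y$ and holomorphic in $r$, for some open $U\subseteq\mathbb C^m$ containing $\mathcal R$.

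### 2.1 Prediction dimension

A *convex surrogate* is a measurable $L:\mathbb R^d\times\mathcal Y\to\mathbb R$, convex in its first argument, whose expectation under each $p\in\mathcal P$ is finite and attains its minimum. With a link $\psi$, it *indirectly elicits* a property if $\psi$ sends every minimizer of $\mathbb E_pL$ to a correct value for $p$. It is *consistent* if, whenever all conditional distributions lie in $\mathcal P$, vanishing surrogate excess risk forces vanishing target excess risk. For the statistic $\underline\ell$, target excess risk means mean squared error.

The least dimensions achieving these goals are $\mathrm{elic}_{\rm cvx}(\cdot\,;\mathcal P)$ and $\mathrm{cons}_{\rm cvx}(\cdot\,;\mathcal P)$. FFW show that $\mathrm{elic}_{\rm cvx}\le\mathrm{cons}_{\rm cvx}$. Our surrogates satisfy a *linear regret bound* $R_\ell(\psi(u),p)\le C\,R_L(u,p)$ with a Borel link. Integrating over the features gives the same inequality for excess risks, and hence consistency.

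### 2.2 Flats, ties and interiors

Let $\mathcal G$ be the space of bounded Borel functions $g$ with $\int g\,d\mu=0$, and put $\langle g,z\rangle=\int gz\,d\mu$. Up to null sets, $\mathcal G$ is the dual of $Z=L^1(\mu)/\text{constants}$, which has norm

$$|z|_\mu=\min_{c\in\mathbb R}\int|z-c|\,d\mu\le\|z\|_\infty .$$

**Definition 2 (Flat bound; FFW).** A *$d$-flat* is a set $\{q\in\mathcal P:\mathbb E_qV=0\}$, where $V:\mathcal Y\to\mathbb R^d$ is integrable under every $q\in\mathcal P$. Let $\mathrm{flat}(\mathcal P)$ be the least $d$ such that every $p\in\mathcal P$ lies in a $d$-flat contained in some $\gamma_r$.

**Definition 3 (Tie rank).** Let $\mathrm{tie}(p)$ be the dimension of the span of $\{\ell_r-\ell_{r'}:r,r'\in\gamma(p)\}$ in $Z$, and let $\mathrm{tie}(\mathcal P)=\sup_{p\in\mathcal P}\mathrm{tie}(p)$.

We always have $\mathrm{tie}(p)\le|\gamma(p)|-1$. For a finite loss and $p$ of full support, $\mathrm{tie}(p)$ is the feasible subspace bound.

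**Definition 4 (Interior).** For $\theta>0$, let
$$\mathcal P^\theta=\{p\in\mathcal P:\ p+g\mu\in\mathcal P\text{ for all }g\in\mathcal G\text{ with }\|g\|_\infty\le\theta\}.$$

This set is convex, and $\mathcal P^{\theta+\theta'}\subseteq(\mathcal P^\theta)^{\theta'}$. When $\mathcal P=\Delta_{\mathcal Y}$ and $\theta\le1$, it contains every smoothed distribution $(1-\theta)p+\theta\mu$.

## 3 Consistency implies bounded ties

This section adapts the known lower bounds to our setting. Analyticity plays no role in it.

**Lemma 1.** For every $\theta>0$,
$$\mathrm{tie}(\mathcal P^\theta)\le\mathrm{flat}(\mathcal P)\le\mathrm{elic}_{\rm cvx}(\gamma;\mathcal P)\qquad\text{and}\qquad\mathrm{tie}(\mathcal P^\theta)\le\mathrm{elic}_{\rm cvx}(\underline\ell;\mathcal P).$$
Moreover, suppose the flat defined by $V$ contains $p\in\mathcal P^\theta$ and lies in $\gamma_{r_0}$. Then every $g\in\mathcal G$ with $\langle g,V\rangle=0$ satisfies
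$$\theta\,|\langle g,\ell_r-\ell_{r_0}\rangle|\le\|g\|_\infty R_\ell(r,p)\qquad\text{for all }r\in\mathcal R.\tag{1}$$

*Proof.* We first recall FFW's argument. Let $u$ minimize $\mathbb E_pL$ for a $d$-dimensional convex surrogate. Subdifferentiation commutes with expectation for finite convex integrands (Ioffe and Tikhomirov, 1969). Hence some measurable $V$ has $\mathbb E_pV=0$ and $V(y)\in\partial L(u,y)$ for $p$-almost every $y$. On the exceptional null set, redefine $V$ as the subgradient of least norm.

The bounds $\pm V_i(y)\le L(u\pm e_i,y)-L(u,y)$ make $V$ integrable under all $q\in\mathcal P$. If $\mathbb E_qV=0$, then $u$ minimizes $\mathbb E_qL$. So for any property that $L$ indirectly elicits, $p$ lies in a $d$-flat inside a level set. In particular $\mathrm{flat}(\mathcal P)\le\mathrm{elic}_{\rm cvx}(\gamma;\mathcal P)$.

For (1), scale $g$ so that $\|g\|_\infty=\theta$. Both $p\pm g\mu$ lie in the flat, and the optimality of $r_0$ at these two distributions gives (1). For $r\in\gamma(p)$ the right side is zero. The differences $\ell_r-\ell_{r_0}$ then annihilate a subspace of $\mathcal G$ of codimension at most $d$, so $\mathrm{tie}(p)\le d$.

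If instead $\underline\ell$ is constant on the flat, each $r\in\gamma(p)$ satisfies $\mathbb E_{p\pm g\mu}\ell_r\ge\underline\ell(p)=\mathbb E_p\ell_r$. Hence $\langle g,\ell_r\rangle=0$, and again $\mathrm{tie}(p)\le d$. ∎

## 4 Bounded ties imply finite prediction dimension

We now reverse these implications.

**Theorem 1.** Let $\ell$ be analytic and $\mathcal P$ convex. If any one of
$$\mathrm{tie},\quad\mathrm{flat},\quad\mathrm{elic}_{\rm cvx}(\gamma),\quad\mathrm{cons}_{\rm cvx}(\ell),\quad\mathrm{elic}_{\rm cvx}(\underline\ell),\quad\mathrm{cons}_{\rm cvx}(\underline\ell)$$
is finite on $\mathcal P$, then all six are finite on $\mathcal P^\theta$ for every $\theta>0$. Consequently there is one threshold $\theta_*\ge0$ such that all six are finite on $\mathcal P^\theta$ for $\theta>\theta_*$, and all six are infinite for $0<\theta<\theta_*$.

The theorem fails for $C^\infty$ losses (Appendix C). We derive it from a construction under the following hypothesis, in which $p+g\mu$ may be a signed measure.

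**Condition 1.** There are an integer $s\ge0$ and $\theta\in(0,1]$ such that $\mathrm{tie}(p+g\mu)\le s$ for all $p\in\mathcal P$ and all $g\in\mathcal G$ with $\|g\|_\infty\le\theta$.

**Theorem 2.** Let $\ell$ be analytic and assume Condition 1. Then there are labels $y_1,\dots,y_D$, a constant $A$ and a Borel link $\psi$ such that
$$L(u,y)=\inf_{\text{lotteries }\nu}\Big\{\ell_\nu(y)+A\max_{i\le D}|u_i-\ell_\nu(y_i)|\Big\}$$
is a convex surrogate satisfying
$$R_\ell(\psi(u),p)\le2(D+1)\,R_L(u,p)\qquad\text{for all }u\in\mathbb R^D,\ p\in\mathcal P.\tag{2}$$
Moreover, $\mathrm{cons}_{\rm cvx}(\underline\ell;\mathcal P)<\infty$.

The difficulty is that each label $y$ picks its own lottery in the infimum, so the surrogate risk could fall below every achievable target risk. A small uniform bound on this shortfall would give only approximate consistency. We need the shortfall to be a fraction of the regret, so that it vanishes at every optimum.

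### 4.1 A criterion for exact lifting

The following criterion resembles the null space property of compressed sensing (Cohen et al., 2009), with regret in place of the distance to sparsity.

**Lemma 2.** Let $\varphi:\mathcal R\to\mathbb R^D$ be continuous and $M\ge0$. Suppose that for all $p\in\mathcal P$ and all lotteries $\nu,\nu'$,
$$\|\ell_\nu-\ell_{\nu'}\|_\infty\le M\|\varphi(\nu)-\varphi(\nu')\|_\infty+\tfrac15\big(R_\ell(\nu,p)+R_\ell(\nu',p)\big).\tag{3}$$
Then $L(u,y)=\inf_\nu\{\ell_\nu(y)+3M\|u-\varphi(\nu)\|_\infty\}$ is a convex surrogate satisfying (2) for some Borel link.

*Proof.* The expression in braces is jointly convex in $(u,\nu)$ and bounded below. Thus $L$ is finite and convex in $u$. It is continuous because $\ell$ is uniformly continuous.

Let $\nu_u$ minimize $\|u-\varphi(\nu)\|_\infty$. By Carathéodory's theorem and the measurable maximum theorem, we may take $\nu_u$ to have at most $D+1$ atoms, with atoms and weights Borel in $u$. Let $\psi(u)$ be the first atom of largest weight. Then $R_\ell(\psi(u),p)\le(D+1)R_\ell(\nu_u,p)$.

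Fix $p$, $u$ and any lottery $\nu$. Put $a=\|u-\varphi(\nu)\|_\infty$ and $b=\|\ell_\nu-\ell_{\nu_u}\|_\infty$. We have $\|\varphi(\nu)-\varphi(\nu_u)\|_\infty\le2a$ and $R_\ell(\nu,p)\le R_\ell(\nu_u,p)+b$. Substituting in (3) gives
$$b\le\tfrac52Ma+\tfrac12R_\ell(\nu_u,p).$$
Therefore $L(u,y)\ge\ell_{\nu_u}(y)-\frac12R_\ell(\nu_u,p)$ for every $y$, and
$$\mathbb E_pL(u,Y)\ge\underline\ell(p)+\tfrac12R_\ell(\nu_u,p).$$
On the other hand, $L(\varphi(r),y)\le\ell(r,y)$. So $\mathbb E_pL$ has minimum $\underline\ell(p)$, attained at $\varphi(r)$ for $r\in\gamma(p)$, and (2) follows. ∎

### 4.2 From exact ties to approximate ties

Condition 1 concerns only exact ties. We show that it controls every prediction, to within that prediction's regret. The proof combines greedy selection, as in DeVore et al. (2013), with the gradient-image argument behind Alexandrov's maximum principle.

**Lemma 3.** Assume Condition 1, and let $r\mapsto\ell_r$ be Lipschitz from $\mathcal R$ to $Z$. Put
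$$N=(s+1)(m+1),\qquad K=N2^{N+1}/\theta.$$
For every $p\in\mathcal P$ and $\eta>0$ there are $r_0,\dots,r_N\in\mathcal R$ such that each $r\in\mathcal R$ has some $v_r\in\mathrm{span}(\ell_{r_0},\dots,\ell_{r_N})$ with
$$|\ell_r-v_r|_\mu\le K\big(R_\ell(r,p)+\eta\big).$$

*Proof.* Take $r_0\in\gamma(p)$ and set $z_r=(\ell_r-\ell_{r_0})/(R_\ell(r,p)+\eta)\in Z$. For $j=1,\dots,N+1$, let $r_j$ maximize the distance from $z_r$ to $\mathrm{span}(z_{r_1},\dots,z_{r_{j-1}})$, and call the maximum $d_j$. These numbers are nonincreasing. If $d_{N+1}\le K$ we are done, so suppose $d_j>K$ for all $j$.

*Constructing perturbations.* The Hahn–Banach theorem gives $g_j\in\mathcal G$ with $\|g_j\|_\infty=1/d_j$, $\langle g_j,z_{r_j}\rangle=1$, and $\langle g_j,z_{r_i}\rangle=0$ for $i<j$. By the maximality of $d_j$, we have $|\langle g_j,z_r\rangle|\le1$ for all $r$.

Given $b\in\mathbb R^{N+1}$, solve the triangular system $\langle g_b,z_{r_i}\rangle=b_i$ for $g_b=\sum_jc_jg_j$. By induction, $|c_j|\le2^{j-1}\|b\|_\infty$. Thus $g_b$ is linear in $b$, and $\|g_b\|_\infty\le2^{N+1}\|b\|_\infty/K$.

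Let $H=\{b:\sum_ib_i=0\}$, which has dimension $N$, and consider the simplex $S=\{b\in H:b_i\ge-1\text{ for all }i\}$. On $S$ we have $\|b\|_\infty\le N$, so $\|g_b\|_\infty\le\theta$.

*Counting supergradients.* For $r\in\mathcal R$ define $\xi_r\in H^*$ by $\xi_r(b)=\langle g_b,\ell_r-\ell_{r_0}\rangle$, and let
$$\Phi(b)=\min_{r\in\mathcal R}\{R_\ell(r,p)+\xi_r(b)\}.$$
The function $\Phi$ is concave, $\Phi(0)=0$, and the minimizers at $b$ form the set $\gamma(p+g_b\mu)$. On the boundary of $S$ some $b_i$ equals $-1$, and the choice $r=r_i$ shows $\Phi(b)\le-\eta$.

Let $\xi\in H^*$ satisfy $|\xi|<\eta$ on $S$. Then $\Phi-\xi$ attains its maximum over $S$ at an interior point $b$, so $\xi$ is a supergradient of $\Phi$ at $b$. By Danskin's theorem,
$$\xi\in\mathrm{conv}\{\xi_r:r\in\gamma(p+g_b\mu)\}.$$
By Condition 1, this set has affine dimension at most $s$. Hence $\xi$ is a convex combination of $s+1$ of the $\xi_r$.

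Such combinations therefore cover a neighborhood of $0$ in $H^*$. But they form a Lipschitz image of a subset of $\mathbb R^{s+(s+1)m}=\mathbb R^{N-1}$, which has measure zero in $H^*$. This is a contradiction. ∎

### 4.3 Landmarks

Analyticity enters here. Sparse combinations may exhibit severe cancellation, and we must sample them accurately relative to their own size. The use of a finitely generated ideal for this purpose follows the Bautin ideal method (see Françoise and Yomdin, 1997).

**Lemma 4.** Let $\ell$ be analytic, $k\ge1$ and $\delta>0$. There are labels $y_1,\dots,y_D$ and bounded functions $w_1,\dots,w_D$ on $\mathcal Y$ such that every $k$-sparse $z$ satisfies
$$\Big\|z-\sum_{i=1}^Dz(y_i)w_i\Big\|_\infty\le\delta\,|z|_\mu.\tag{4}$$

*Proof.* After shrinking $U$, the map $y\mapsto h_y=h(\cdot,y)$ is uniformly continuous into the Banach space of bounded holomorphic functions on $U$. For $g\in\mathcal G$ let $h_g=\int g(y)h_y\,d\mu(y)$. Let $E$ be the closure of $\{h_g:g\in\mathcal G\}$, a real Banach space. It contains every $h_y-h_{y'}$: since $\mu$ has full support, we may take $g$ to be a difference of normalized indicators of small balls around $y$ and $y'$.

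For $f\in E$ define a holomorphic function on $\mathbb C^k\times U^k$ by
$$F_f(c,r)=\sum_{j=1}^kc_jf(r_j).$$
Let $X=[-1,1]^k\times\mathcal R^k$ and fix $x\in X$. The ring of holomorphic germs at $x$ is Noetherian. So the ideal generated by all the $F_f$ is generated by finitely many of them, say $F_{f_1},\dots,F_{f_n}$. Write $\Lambda=\max_i|F_{f_i}|$.

The sets
$$E_j=\{f\in E:\ |F_f|\le j\Lambda\text{ at all points of }X\text{ within }1/j\text{ of }x\},\qquad j\ge1,$$
then cover $E$. They are closed, convex and symmetric. By Baire's theorem, one of them contains a ball around $0$. So there are $C>0$ and a neighborhood $X'$ of $x$ in $X$ with
$$|F_f|\le C\|f\|\Lambda\quad\text{on }X',\text{ for all }f\in E.$$

Choose $g_i\in\mathcal G$ with $\|f_i-h_{g_i}\|\le1/(2C)$. Applying the last inequality to $f_i-h_{g_i}$ gives $\Lambda\le\max_i|F_{h_{g_i}}|+\Lambda/2$ on $X'$. For $z=\sum_jc_j\ell_{r_j}$ we have $F_{h_g}(c,r)=\langle g,z\rangle$, because $\Omega$ contributes only a constant to $z$. Therefore
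$$\Lambda(c,r)\le2\max_i\|g_i\|_\infty\,|z|_\mu\quad\text{on }X'.$$

By compactness of $X$ and homogeneity in $c$, there is a constant $C_k$ with $|F_f(c,r)|\le C_k\|f\|\,|z|_\mu$ for all $f\in E$, $c\in\mathbb R^k$ and $r\in\mathcal R^k$. Taking $f=h_y-h_{y'}$ yields
$$|z(y)-z(y')|\le C_k\|h_y-h_{y'}\|\,|z|_\mu.$$
Partition $\mathcal Y$ into finitely many cells within which $\|h_y-h_{y'}\|\le\delta/C_k$. Let $y_i$ be a point of the $i$th cell and $w_i$ the indicator of that cell. ∎

### 4.4 Completing the construction

*Proof of Theorem 2.* The map $r\mapsto\ell_r$ is Lipschitz into $Z$, by Cauchy's estimates and the compactness of $\mathcal R$. Take $N$ and $K$ from Lemma 3, and apply Lemma 4 with $k=N+2$ and $\delta=1/(20K)$. Put
$$\varphi(r)=(\ell(r,y_i))_{i\le D},\qquad W=\Big\|\sum_i|w_i|\Big\|_\infty,\qquad Tz=z-\sum_iz(y_i)w_i .$$
None of these choices depends on $p$. We verify (3).

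Fix $p\in\mathcal P$, lotteries $\nu,\nu'$ and $\eta>0$, and take the functions $v_r$ from Lemma 3. With $\sigma=\nu-\nu'$, write
$$z:=\ell_\nu-\ell_{\nu'}=v+\sum_r\sigma(r)(\ell_r-v_r),\qquad v=\sum_r\sigma(r)v_r.$$
The function $v$ and each $\ell_r-v_r$ are $k$-sparse, however many atoms the lotteries have. Lemma 3 gives
$$\sum_r|\sigma(r)|\,|\ell_r-v_r|_\mu\le\beta:=K\big(R_\ell(\nu,p)+R_\ell(\nu',p)+2\eta\big),$$
and so $|v|_\mu\le\|z\|_\infty+\beta$. Applying (4) term by term, $\|Tz\|_\infty\le\delta(\|z\|_\infty+2\beta)$. Hence
$$\|z\|_\infty\le W\|\varphi(\nu)-\varphi(\nu')\|_\infty+\delta\|z\|_\infty+2\delta\beta.$$
Since $\delta\le1/2$ and $4\delta K=1/5$, letting $\eta\to0$ gives (3) with $M=2W$. Lemma 2 now proves (2).

For the Bayes risk we use the joint loss of Frongillo and Kash (2021). Let $c=1+2\|\ell\|_\infty$ and define
$$\hat\ell((r,\tau),y)=\tau\,\ell(r,y)+\tfrac12\tau^2-c\tau\qquad\text{on }\mathcal R\times[1,2c].$$
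This loss is analytic. For $q=p+g\mu$ as in Condition 1 we have $|\underline\ell(q)|\le c-1$, so
$$R_{\hat\ell}((r,\tau),q)=\tau R_\ell(r,q)+\tfrac12\big(c-\tau-\underline\ell(q)\big)^2 .$$
The optimal $\tau$ is unique, so $\hat\ell$ has the same tie ranks as $\ell$. Apply the first part to $\hat\ell$ and report $c-\tau$. The squared error is at most a constant times the surrogate regret. ∎

*Proof of Theorem 1.* If one of the six quantities is finite on $\mathcal P$, then $\mathrm{tie}(\mathcal P^{\theta/2})<\infty$, either trivially or by Lemma 1. So $\mathcal P^\theta$ satisfies Condition 1 with radius $\min(\theta/2,1)$. By Theorem 2, both consistency dimensions are finite on $\mathcal P^\theta$. They bound the two elicitation complexities and the flat bound, and $\mathrm{tie}(\mathcal P^\theta)\le\mathrm{tie}(\mathcal P^{\theta/2})$.

For the threshold, apply this statement to each $\mathcal P^\theta$. Use $\mathcal P^{\theta+\theta'}\subseteq(\mathcal P^\theta)^{\theta'}$ and the fact that all six quantities are monotone in the class. ∎

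Lemma 4 is the only ineffective step. For rational losses it can be made quantitative.

**Theorem 3.** Let $\mathcal Y=[-1,1]^n$, let $\mu$ be uniform, and let $r\mapsto\ell_r$ be Lipschitz into $Z$. Suppose $\nabla_y\ell(r,y)=a_r(y)/b_r(y)$, where $b_r$ and the entries of $a_r$ are polynomials of degree at most $e$, and $1\le b_r\le\kappa$ on $\mathcal Y$. Under Condition 1, a surrogate of the form in Theorem 2 satisfies (2) with
$$D\le C\big((s+1)(m+1)+\log(1/\theta)\big)^n,$$
where $C$ depends only on $e$, $\kappa$ and $n$.

The proof is in Appendix A. For $m=n=1$, Theorem 3 and Lemma 1 give
$$\mathrm{tie}(\mathcal P^{2\theta})\le\mathrm{cons}_{\rm cvx}(\ell;\mathcal P^\theta)\le C\big(\mathrm{tie}(\mathcal P)+1+\log(1/\theta)\big),$$
with a constant independent of the class $\mathcal P$, the constraint set and the regularizer.

## 5 Scalar predictions

Because Condition 1 allows signed measures, it can hold for $\mathcal P=\Delta_{\mathcal Y}$. That class contains all empirical distributions. One convex program of fixed dimension then yields an exact global minimizer of $\sum_i\ell(r,y_i)$, for samples of every size.

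**Corollary 1.** Let $\ell$ be analytic with $\Omega=0$. Suppose that for every $p\in\Delta_{\mathcal Y}$, each $r\in\gamma(p)$ lies in the interior of $\mathcal R$ and is an isolated zero of $\nabla_r\mathbb E_p\ell$ in $\mathbb C^m$. Then $\mathrm{cons}_{\rm cvx}(\ell;\Delta_{\mathcal Y})<\infty$.

*Proof.* If Condition 1 fails, there are $q_j=p_j+g_j\mu$ with $\|g_j\|_\infty\to0$ and $|\gamma(q_j)|\ge j$. Pass to a subsequence with $p_j\to p$ weakly. The risks under $q_j$ converge to the risk under $p$, locally uniformly on $U$.

The set $\gamma(p)$ is compact and discrete, hence finite. Around each of its points choose a small closed complex ball that contains no other zero of the gradient and whose real points are interior to $\mathcal R$. For large $j$, the set $\gamma(q_j)$ lies in these balls and consists of critical points. By Rouché's theorem in $\mathbb C^m$, the number of critical points in each ball is eventually at most the multiplicity of its center. So $|\gamma(q_j)|$ is eventually bounded, a contradiction. Theorem 2 therefore applies. ∎

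**Example: Robust regression.** Let $\ell(r,y)=\rho(r-y)$. Common nonconvex choices are the Cauchy loss $\log(1+x^2)$, the Geman–McClure loss $x^2/(1+x^2)$, and the Welsch loss $1-e^{-x^2/2}$.

**Corollary 2.** Let $\rho$ be real-analytic on $\mathbb R$, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. For $\mathcal Y=[-B,B]$, we have $\mathrm{cons}_{\rm cvx}(\ell;\Delta_{\mathcal Y})<\infty$.

*Proof.* Every risk is strictly monotone on each side of $[-B,B]$. We may therefore take $\mathcal R=[-B-1,B+1]$, and all minimizers are interior. The derivative of the risk is a nonzero analytic function of one variable, so its zeros are isolated. Apply Corollary 1. ∎

Tukey's biweight $\rho(x)=1-(1-x^2)_+^3$ behaves differently. For $B>1$ and uniform $\mu$, every $|r|<B-1$ is optimal. The corresponding functions $\ell_r$ are linearly independent in $Z$, since their leftmost singularities differ. By Lemma 1 the dimension is infinite.

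**Example: The Welsch loss.** Here we can determine the order of the dimension, and the flat bound is tight up to a constant factor.

**Theorem 4.** For the Welsch loss on $\mathcal Y=[-B,B]$ with $B\ge1$,
$$B^2/9-3\le\mathrm{flat}(\Delta_{\mathcal Y})\le\mathrm{cons}_{\rm cvx}(\ell;\Delta_{\mathcal Y})\le CB^2,$$
where $C$ is an absolute constant.

The proof is in Appendix B. The same order governs the number of modes of a Gaussian mixture with means in $[-B,B]$ (Dytso et al., 2020; Kashyap and Krishnapur, 2020; Polyanskiy and Wu, 2020). From those works we borrow the use of Jensen's formula and of nearly flat mixtures.

## 6 Vector predictions

In higher dimensions an analytic risk can be minimized along a whole curve, so boundedness of the labels no longer suffices.

**Theorem 5.** Let $m\ge2$, let $\mathcal Y$ be the closed Euclidean ball of radius $B$ in $\mathbb R^m$, and let $\ell(r,y)=1-e^{-|r-y|^2/2}$. Then $\mathrm{cons}_{\rm cvx}(\ell;\Delta_{\mathcal Y})$ is finite if $B<\sqrt2$ and infinite if $B>\sqrt2$.

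*Proof.* All minimizers lie in the convex hull of the support, since projection onto it decreases every distance to a label. We may thus take $\mathcal R$ to be the ball of radius $B+1$.

*The case $B>\sqrt2$.* Restrict the labels to a great circle of radius $B$, and let $\mu$ be uniform on it. For $r$ in the plane of the circle,
$$\log\mathbb E_\mu e^{-|r-Y|^2/2}=-\tfrac12B^2+\tfrac12\big(\tfrac12B^2-1\big)|r|^2+O(|r|^4).$$
So $0$ is not optimal, and by symmetry $\gamma(\mu)$ contains a circle of some radius $a>0$. As functions of the label's angle $t$, the corresponding losses are the translates of $1-c\,e^{aB\cos t}$, for some $c>0$. All Fourier coefficients of $e^{aB\cos t}$ are positive, so these translates span an infinite-dimensional space. Thus $\mathrm{tie}(\mu)=\infty$, and Lemma 1 applies.

*The case $B<\sqrt2$.* Fix $p$. The critical points of the risk are the fixed points of
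$$T(r)=\nabla\log\mathbb E_pe^{r\cdot Y},$$
which maps $\mathbb R^m$ into $\mathcal Y$. The Jacobian $T'(r)$ is the covariance matrix of a distribution on $\mathcal Y$. It is positive semidefinite with trace at most $B^2<2$. Consequently $I-T'(r)$ has rank at least $m-1$, and $T$ multiplies two-dimensional areas by at most $(B^2/2)^2<1$.

Near a real fixed point, $m-1$ of the equations $T(r)=r$ define a smooth complex curve whose real points form an arc. On that curve, the remaining equation either has an isolated zero or holds identically. By Corollary 1, it suffices to exclude the second alternative.

The fixed points of the second kind are exactly the non-isolated real fixed points, and they form a compact one-dimensional manifold without boundary. If it is nonempty, it contains a smooth simple closed curve $\Sigma$. We rule this out by the area argument used for Bendixson's criterion (Li and Muldowney, 1993).

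Choose a smooth map $S$ from a disc to $\mathbb R^m$ with boundary $\Sigma$, and a compactly supported smooth one-form $\alpha$ with $\int_\Sigma\alpha\ne0$. Each $T^j\circ S$ has boundary $\Sigma$, and its area tends to $0$ as $j\to\infty$. Stokes' theorem gives $\int_\Sigma\alpha=0$, a contradiction. ∎

## 7 Conclusions and future work

For analytic losses, the flat bound decides whether a finite-dimensional consistent convex surrogate exists, up to an arbitrarily small change in the class of distributions. When such a surrogate exists, predicting the loss at finitely many landmarks is enough, and excess risk bounds transfer linearly.

Several questions remain. Theorem 1 does not decide what happens on the boundary of $\mathcal P$, where we have only the sufficient Condition 1. We do not know whether finite flats suffice for piecewise analytic losses, or whether the exponent $n$ in Theorem 3 is needed. Finally, our results concern dimension and make no claim about running time: evaluating the surrogate involves a global optimization over $\mathcal R$, which can be hard when $m$ is large.

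## References

- H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller and D. Cremers (2022). Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. arXiv:2107.06028.
- C. Ciliberto, L. Rosasco and A. Rudi (2016). A consistent regularization approach for structured prediction. *NeurIPS*.
- A. Cohen, W. Dahmen and R. DeVore (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22.
- R. DeVore, G. Petrova and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37.
- A. Dytso, S. Yagli, H. V. Poor and S. Shamai (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory* 66.
- J. Finocchiaro and R. Frongillo (2018). Convex elicitation of continuous properties. *NeurIPS*.
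- J. Finocchiaro, R. Frongillo and B. Waggoner (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
- A. Fix and S. Agarwal (2014). Duality and the continuous graphical model. *ECCV*.
- J.-P. Françoise and Y. Yomdin (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146.
- R. Frongillo and I. Kash (2021). Elicitation complexity of statistical properties. *Biometrika* 108.
- A. Ioffe and V. Tikhomirov (1969). On minimization of integral functionals. *Funct. Anal. Appl.* 3.
- J. Jia (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.
- N. Kashyap and M. Krishnapur (2020). How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580.
- J. B. Lasserre (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.
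- Y. Li and J. Muldowney (1993). On Bendixson's criterion. *J. Differential Equations* 106.
- Y. Polyanskiy and Y. Wu (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- H. Ramaswamy and S. Agarwal (2016). Convex calibration dimension for multiclass loss matrices. *JMLR* 17.
- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.
- M. Zhang (2026a). Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399.
- M. Zhang (2026b). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

## A Proof of Theorem 3

The proof of (2) used only Lemmas 2 and 3 and inequality (4), with $k=N+2$ and $\log(1/\delta)=O(N+\log(1/\theta))$. It therefore suffices to prove (4) with $D\le C(k+\log(1/\delta))^n$. Below, $C$ denotes varying constants that depend only on $e,\kappa,n$.

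The polynomials $b_r$ have uniformly bounded coefficients and are at least $1$ on $\mathcal Y$. So there is a product $\mathcal Y'\subseteq\mathbb C^n$ of Bernstein ellipses, depending only on $e,\kappa,n$, on which every $|b_r|\ge1/2$.

Let $z$ be $k$-sparse and put $\Lambda=\max_{\mathcal Y}|\nabla z|$. Write $\nabla z=a/b$, where $b$ is a product of at most $k$ of the $b_r$. The numerator has degree at most $ke$, and $|a|\le\kappa^k\Lambda$ on $\mathcal Y$. Bernstein's bound on the growth of polynomials, applied in each variable, gives $|a|\le C^k\Lambda$ on $\mathcal Y'$. Thus $\nabla z$ and $z-z(0)$ extend holomorphically to the convex set $\mathcal Y'$, where both are bounded by $C^k\Lambda$.

By Cauchy's estimates, the second derivatives of $z$ are at most $C^k\Lambda$ on $\mathcal Y$. Hence there is a subcube of $\mathcal Y$ of side $C^{-k}$ on which one partial derivative has absolute value at least $\Lambda/(2\sqrt n)$. Integrating $|z-c|$ over this subcube, for any constant $c$, shows that $|z|_\mu\ge C^{-k}\Lambda$. Therefore
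$$|z-z(0)|\le C^k|z|_\mu\quad\text{on }\mathcal Y'.$$

Tensor Chebyshev interpolation of degree $J$ in each variable uses $(J+1)^n$ nodes and reproduces constants. For a function bounded by $1$ and holomorphic on $\mathcal Y'$, its error on $\mathcal Y$ is at most $Ce^{-J/C}$ (Trefethen, 2013, Theorems 8.2 and 15.2, applied in each variable). Its error on $z$ is thus at most $C^ke^{-J/C}|z|_\mu$. Taking $J=\lceil C(k+\log(1/\delta))\rceil$ gives (4), with the nodes as landmarks and the Lagrange polynomials as the $w_i$. ∎

## B Proof of Theorem 4

All minimizers lie in $[-B,B]$, so we take $\mathcal R=[-B,B]$.

### B.1 The upper bound

Here $C$ denotes varying absolute constants. Rescale by setting $h_y(x)=1-e^{-(Bx-y)^2/2}$. Fix $p$ and let $F=\mathbb E_ph_Y-\underline\ell(p)$, so that $F(x)=R_\ell(Bx,p)$ on $[-1,1]$. The functions $h_y$ and $F$ are entire and bounded by $e^{CB^2}$ on $|x|\le40$. Comparing the predictions $0$ and $3B$ gives
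$$F(3)\ge e^{-B^2/2}-e^{-2B^2}\ge\tfrac12e^{-B^2/2}.$$
By Jensen's formula, $F$ has $n\le CB^2$ zeros in $|x-3|\le8$, counted with multiplicity. Let $Q$ be the monic polynomial with these zeros. Its coefficients are real.

On the circle $|x-3|=16$ we have $|Q|\ge1$, so $|F/Q|\le e^{CB^2}$ inside that circle. Also $|F(3)/Q(3)|\ge8^{-n}F(3)\ge e^{-CB^2}$, and $F/Q$ has no zeros in $|x-3|\le8$. Apply Harnack's inequality to the nonnegative harmonic function $CB^2-\log|F/Q|$. It gives $|F/Q|\ge e^{-CB^2}$ on $|x-3|\le4$. In particular,
$$|Q(x)|\le e^{CB^2}R_\ell(Bx,p)\qquad\text{for }x\in[-1,1].\tag{5}$$

Let $D\ge n$, and let $f_y$ be $h_y$ minus its Taylor polynomial of degree $D$ at $0$. On $|x|\le20$ we have $|f_y|\le e^{CB^2}2^{-D}$. By Hermite's interpolation formula, on $[-1,1]$ the function $f_y$ differs from a polynomial of degree less than $n$ by
$$\frac{Q(x)}{2\pi i}\oint_{|\zeta-3|=16}\frac{f_y(\zeta)\,d\zeta}{Q(\zeta)(\zeta-x)} .$$
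By (5), this has absolute value at most $e^{CB^2}2^{-D}R_\ell(Bx,p)$.

Choose $D=O(B^2)$, independently of $p$ and $y$, so that $e^{CB^2}2^{-D}\le1/5$. Then each $h_y$ is within $\frac15R_\ell(Bx,p)$ of a polynomial of degree at most $D$ on $[-1,1]$. That polynomial is bounded by $2$ there, so the absolute values of its coefficients sum to at most some $M=M(D)$.

Averaging over two lotteries and subtracting gives (3) with $\varphi(Bx)=(x,x^2,\dots,x^D)$. Lemma 2 completes the upper bound.

### B.2 The lower bound

Let $\mu$ be uniform, so that $\mu\in\Delta_{\mathcal Y}^\theta$ with $\theta=1$. Suppose $V$ defines a $d$-flat through $\mu$ inside $\gamma_{r_0}$. Put $n=d+3$, and for $1\le j\le n$ let
$$r_j=-B/2+jB/n,\qquad k_j(y)=e^{-(y-r_j)^2/2}.$$
There is a Euclidean unit vector $c\in\mathbb R^n$ such that $w=\sum_jc_jk_j$ satisfies the $d+2$ linear conditions
$$\sum_jc_j=0,\qquad\int w\,d\mu=0,\qquad\int wV\,d\mu=0.$$

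Since $|r_j|\le B/2$,
$$2B\,R_\ell(r_j,\mu)\le\int_{|y|>B}k_j\,dy\le\frac4Be^{-B^2/8}.$$
On $\mathcal Y$ we have $w=-\sum_jc_j(\ell_{r_j}-\ell_{r_0})$ and $\|w\|_\infty\le\sum_j|c_j|\le\sqrt n$. Applying (1) with $g=w$ gives
$$\int_{|y|\le B}w^2\,dy\le\frac{4n}Be^{-B^2/8}.$$
Outside $\mathcal Y$, the bound $w^2\le\sum_jk_j^2$ gives $\int_{|y|>B}w^2\,dy\le(2n/B)e^{-B^2/4}$. Hence $\int_{\mathbb R}w^2\,dy\le(6n/B)e^{-B^2/8}$.

On the other hand, use Plancherel's theorem and keep one period $|\omega|\le\pi n/B$:
$$\int_{\mathbb R}w^2\,dy=\int_{\mathbb R}e^{-\omega^2}\Big|\sum_jc_je^{-i\omega r_j}\Big|^2d\omega\ge\frac{2\pi n}B\,e^{-\pi^2n^2/B^2}.$$
Since $2\pi>6$, we must have $\pi^2n^2/B^2\ge B^2/8$. Thus $d+3=n\ge B^2/(\pi\sqrt8)>B^2/9$. ∎

## C Omitted example

**A smooth loss for which Theorem 1 fails.** Let $\mathcal Y=[0,2\pi]$ with $\mu$ uniform, and let $\mathcal R=[0,1]$. Choose nonzero smooth functions $\chi_i\ge0$ with disjoint supports in $(0,1)$, scaled down fast enough that
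$$\ell(r,y)=\sum_{i\ge1}\chi_i(r)\big(\tfrac3{16}-\cos iy\big)$$
is $C^\infty$. Consider the convex class $\mathcal P=\{p:\sum_{i\ge1}(\mathbb E_p\cos iY)^2\le1/16\}$.

For $p\in\mathcal P$, at most one index $i$ has $\mathbb E_p\cos iY\ge3/16$. All optimal losses $\ell_r$ are then multiples of a single function, so $\mathrm{tie}(\mathcal P)\le1$.

Now take $\theta=1/25$ and any flat of $\mathcal P^\theta$ through $\mu$, defined by $V$. By the Riemann–Lebesgue lemma, $\langle\cos iy,V\rangle\to0$. The map $g\mapsto\langle g,V\rangle$ on $\mathcal G$ has finite-dimensional range, and so has a bounded right inverse on that range. We can therefore choose $g_i\in\mathcal G$ with $\|g_i\|_\infty\to0$ such that
$$q_i=\big(1+\tfrac25\cos iy+g_i\big)\mu$$
satisfies $\mathbb E_{q_i}V=0$. Since $1/5+1/25<1/4$, Bessel's inequality shows that $q_i\in\mathcal P^\theta$ for large $i$. So $q_i$ lies in the flat.

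As $\mathbb E_{q_i}\cos iY\to1/5>3/16$, the Bayes risk at $q_i$ is eventually negative. But every $r\in\gamma(\mu)$ has $\ell_r=0$, so the flat lies in no level set. Hence $\mathrm{flat}(\mathcal P^\theta)=\mathrm{cons}_{\rm cvx}(\ell;\mathcal P^\theta)=\infty$, although ties on $\mathcal P$ have rank at most one.
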